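\documentclass[a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Sig}{\mathcal S}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title[Limits of the Correspondence Between Abs-Normal NLPs and MPCCs]
{Limits of the Correspondence Between Abs-Normal NLPs and MPCCs:\\
Tilt Stability and Clarke Stationarity}
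\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hegerhorst-Schultchen, Kirches and Steinbach showed that an abs-normal NLP and
its counterpart MPCC have matching constraint qualifications and optimality
conditions. We determine how far this correspondence extends to tilt stability,
assuming $C^2$ data and the linear independence kink qualification (LIKQ).
We characterize the tilt stable minimizers of the abs-normal NLP, and we show
that such a minimizer remains tilt stable in the MPCC exactly if no active kink
has two vanishing multipliers. Beyond this threshold the two classes separate.
For MPCCs under MPCC-LICQ, a sign test and one reduced Hessian decide tilt
stability. For abs-normal NLPs under LIKQ, the full Taylor series of the data
does not decide it, and the test is $\forall\R$-complete for quadratic data with
a single active kink. With many kinks it is co-NP-hard, with a constant gap, for
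convex piecewise quadratic functions. We also give a piecewise quadratic family
with $k$ kinks for which every characterization by a strict linear matrix
inequality has size $2^{\Omega(k^{2/13})}$. Finally, testing Clarke stationarity
of abs-linear functions under LIKQ is NP-complete at switching depth two.
\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
%======================================================================

An optimization problem whose nonsmoothness comes from finitely many absolute
values can be modeled in two ways. One can evaluate the absolute values one
after the other, which leads to the abs-normal form \cite{Gri13}. Or one can
replace each of them by a pair of complementary variables, which leads to a
mathematical program with complementarity constraints (MPCC).

The first model is the \emph{abs-normal NLP}
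\begin{equation}\tag{I-NLP}\label{nlp}
 \min_{t,z}\ f(t)\quad\text{s.t.}\quad
 c_\E(t,|z|)=0,\quad c_\I(t,|z|)\ge0,\quad c_\Z(t,|z|)-z=0 .
\end{equation}
Throughout, $f$ is of class $C^2$ on $\R^n$, the maps $c_\E,c_\I,c_\Z$ are of
class $C^2$ on $\R^n\times\R^s$, and $\partial_2c_\Z$ is strictly lower
triangular. The last equation therefore defines a locally Lipschitz function
$z(t)$. We write $\F$ for the set of all $t$ such that $(t,z(t))$ is feasible.

\begin{definition}[Signature and Active Sets]
The \emph{signature} of $t$ is $\sigma(t)=\sign z(t)\in\{-1,0,1\}^s$. The set of
\emph{active kinks} is $\alpha(t)=\{i:z_i(t)=0\}$, and the set of \emph{active
inequalities} is $\A(t)=\{j\in\I:c_j(t,|z(t)|)=0\}$. For vectors $\sigma$ and
$\theta$ we write $\Sigma=\diag(\sigma)$ and $\Theta=\diag(\theta)$.
\end{definition}

The second model is the \emph{counterpart MPCC}
\begin{equation}\tag{I-MPCC}\label{mpcc}
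\begin{aligned}
 \min_{t,u,v}\ f(t)\quad\text{s.t.}\quad
 &c_\E(t,u+v)=0,\quad c_\I(t,u+v)\ge0,\\
 &c_\Z(t,u+v)=u-v,\quad 0\le u\perp v\ge0 .
\end{aligned}
\end{equation}
Hegerhorst-Schultchen, Kirches and Steinbach \cite{HKS1} proved that the linear
independence kink qualification (LIKQ) for \eqref{nlp} is MPCC-LICQ for
\eqref{mpcc}, and that kink stationarity is S-stationarity. Under strict
complementarity and strict normal growth they also identified the second order
conditions of the two problems.

In smooth optimization, the next step after these results is the strong second
order condition. It needs no strict complementarity, it involves a single
reduced Hessian, and under LICQ it characterizes the following property.

\begin{definition}[Tilt Stability, see \cite{PR98}]
A feasible point $t^*$ is \emph{tilt stable} if there is $\delta>0$ such that
\[
 M(p)=\argmin\{f(t)-p^Tt:\ t\in\F,\ \|t-t^*\|\le\delta\}
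\]
is single-valued and Lipschitz near $p=0$, with $M(0)=t^*$.
\end{definition}

The same definition applies to an MPCC, with a tilt in all of its variables. We
ask whether the correspondence of \cite{HKS1} can be extended to this property,
either for \eqref{mpcc} or for some other reformulation.

\subsection*{Literature}

LIKQ and the associated optimality conditions go back to Griewank and Walther
\cite{GW16}, and to \cite{HS20} in the constrained case. The comparison with
MPCCs began in \cite{HKS0} and was continued for weak constraint qualifications
in \cite{HKS2}. Convexity of the piecewise linearization at a point is studied
in \cite{WG19}. For MPCC stationarity concepts and branchwise second order
conditions we refer to \cite{SS00}, and to \cite{Nur26} for a recent use of such
conditions without strict complementarity. Strong stability in the sense of
Kojima \cite{Koj80} was characterized under MPCC-LICQ in \cite{JSS12}.

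Poliquin and Rockafellar \cite{PR98} characterized tilt stability of
prox-regular, subdifferentially continuous functions by a generalized Hessian.
For the same class, Drusvyatskiy and Lewis \cite{DL13} related it to uniform
quadratic growth and to strong metric regularity. Abs-normal NLPs need not be
prox-regular, even under LIKQ. For smooth NLPs, the characterization under LICQ
is in \cite{MR12}. Gfrerer and Mordukhovich \cite{GM15} study how far LICQ can
be weakened before second derivatives at the point cease to decide the question.

Testing local minimality is co-NP-hard already for smooth problems with LICQ
\cite{MK87}, so this hardness is common to both classes. Testing Clarke
stationarity of piecewise affine functions is NP-hard in general, see Tian and
So \cite{TS25} and the parameterized refinements in \cite{Ye26}. These results
do not assume LIKQ. We know of no earlier characterization of tilt stability
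under LIKQ, and of no hardness result under LIKQ for tilt stability or Clarke
stationarity.

\subsection*{Contributions}

We assume LIKQ and call an active kink \emph{flat} if both of its MPCC
multipliers vanish. Let $k$ be the number of flat kinks.

We first show that tilt stability of \eqref{nlp} is equivalent to two conditions
(Theorem~\ref{th:char}). The first is positive definiteness of $2^k$ reduced
Hessians. The second is a sign condition on a neighborhood, which is void for
$k=0$. It follows that \eqref{nlp} and \eqref{mpcc} agree on tilt stability if
$k=0$, whereas \eqref{mpcc} is never tilt stable if $k\ge1$.

We then prove a lower bound for each of the two conditions.
\begin{itemize}
\item Already for $k=1$, no condition on the derivatives of the data at $t^*$,
 of any order, characterizes tilt stability. For quadratic data the test is
 $\forall\R$-complete (Theorems~\ref{th:jet} and~\ref{th:allR}).
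\item For unbounded $k$, the test is co-NP-hard, with a constant gap, even for
 convex piecewise quadratic functions. For a piecewise quadratic family, every
 characterization by a strict linear matrix inequality with auxiliary
 multipliers has size $2^{\Omega(k^{2/13})}$ (Theorems~\ref{th:gap}
 and~\ref{th:lmi}).
\end{itemize}
In both hardness results the given point is evidently a minimizer with quadratic
growth. Under MPCC-LICQ the test takes polynomial time. Hence, unless
$\mathrm P=\mathrm{NP}$, no polynomial time reformulation achieves MPCC-LICQ and
preserves both tilt stability and its failure (Corollary~\ref{co:noreform}).

A similar separation occurs at first order. C-stationarity is easy to test under
MPCC-LICQ, but Clarke stationarity of abs-linear functions under LIKQ is
NP-complete as soon as absolute values may be nested (Theorem~\ref{th:clarke}).

\subsection*{Structure}

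Section~\ref{sec:prelim} collects the results that we use from \cite{HKS1} and
sets up local coordinates. Section~\ref{sec:tilt} characterizes tilt stability
for both problem classes. The lower bounds follow in Section~\ref{sec:lower} for
tilt stability and in Section~\ref{sec:clarke} for Clarke stationarity.
Section~\ref{sec:concl} contains a summary and open questions.

%======================================================================
\section{Abs-Normal NLPs and Counterpart MPCCs}\label{sec:prelim}
%======================================================================

In this section we describe the stationary points of all tilted problems at
once.

\subsection{Kink Qualification and Stationarity}

\begin{definition}[Linear Independence Kink Qualification, see \cite{HKS1}]
Let $t\in\F$, $\Sigma=\diag\sigma(t)$ and
$Z=(I-\partial_2c_\Z\Sigma)^{-1}\partial_1c_\Z$, with derivatives taken at
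$(t,|z(t)|)$. \emph{LIKQ} holds at $t$ if the rows
$\partial_1c_j+\partial_2c_j\Sigma Z$ for $j\in\E\cup\A(t)$ and $e_i^TZ$ for
$i\in\alpha(t)$ are linearly independent.
\end{definition}

We use $y$ as a placeholder for $|z|$. For multipliers
$\lambda=(\lambda_\E,\lambda_\I,\nu)$ we set
\begin{gather*}
 \ell(t,y,\lambda)=f(t)+\lambda_\E^Tc_\E(t,y)-\lambda_\I^Tc_\I(t,y)
   +\nu^Tc_\Z(t,y),\\
 p(t,\lambda)=\nabla_t\ell(t,|z(t)|,\lambda),\qquad
 \gamma(t,\lambda)=\nabla_y\ell(t,|z(t)|,\lambda).
\end{gather*}
By triangularity, $\gamma_i$ depends on $\nu$ only through the components
$\nu_j$ with $j>i$.

\begin{definition}[Pairs]
We call $(t,\lambda)$ a \emph{pair} if
\[
 t\in\F,\qquad \lambda_\I\ge0,\qquad \lambda_\I^Tc_\I(t,|z(t)|)=0,\qquad
 \nu_i=\sigma_i(t)\gamma_i\quad\text{for }i\notin\alpha(t).
\]
A pair is
\begin{itemize}
\item an \emph{S-pair} if $|\nu_i|\le\gamma_i$ for all $i\in\alpha(t)$,
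\item a \emph{relaxed pair} if $|\nu_i|\le\gamma_i^+=\max(\gamma_i,0)$ for all
 $i\in\alpha(t)$,
\item a \emph{C-pair} if $|\nu_i|\le|\gamma_i|$ for all $i\in\alpha(t)$.
\end{itemize}
\end{definition}

A point $t$ is kink stationary in the sense of \cite{HKS1} for the objective
$f(t)-p^Tt$ exactly if there is an S-pair $(t,\lambda)$ with $p(t,\lambda)=p$.
The multipliers of $u$ and $v$ in \eqref{mpcc} are
\[
 \mu_u=\gamma-\nu,\qquad \mu_v=\gamma+\nu .
\]
Thus S-pairs express S-stationarity, $(\mu_u)_i,(\mu_v)_i\ge0$ on $\alpha(t)$,
and C-pairs express C-stationarity, $(\mu_u)_i(\mu_v)_i\ge0$ on $\alpha(t)$.
Relaxed pairs are only a tool for the proofs.

\begin{theorem}[{see \cite[Sections~4 and~5.1]{HKS1}}]\label{th:hks}
LIKQ at $t\in\F$ is equivalent to MPCC-LICQ at the corresponding point of
\eqref{mpcc}. The latter means that the Jacobian of $(c_\E,c_{\A(t)},c_\Z-z)$
with respect to $t$ and the $z_i$, $i\notin\alpha(t)$, has full row rank. A
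local minimizer at which LIKQ holds is kink stationary.
\end{theorem}

At nearby feasible points this Jacobian can only lose rows and gain columns.
Hence LIKQ persists in a neighborhood.

\subsection{Local Coordinates}

Let LIKQ hold at $t^*\in\F$, and put $z^*=z(t^*)$, $\sigma^*=\sigma(t^*)$,
$\alpha=\alpha(t^*)$ and $\A=\A(t^*)$. The letter $C$ denotes constants that may
change from line to line.

\begin{lemma}\label{le:local}
The following statements hold for $t$ near $t^*$.
\begin{enumerate}
\item[(i)] Let $n_0=n-|\E|-|\A|-|\alpha|$. There is a Lipschitz map $\xi$ into
 $\R^{n_0}$ such that
 \[
  \Phi(t)=\bigl(\xi(t),\,z_\alpha(t),\,c_\A(t,|z(t)|)\bigr)
 \]
 is a bi-Lipschitz map from a neighborhood of $t^*$ in $\F$ onto a neighborhood
 of $\Phi(t^*)$ in $\R^{n_0}\times\R^\alpha\times\R_+^\A$.
\item[(ii)] The multiplier $\lambda$ of a pair is determined by
 $(t,p(t,\lambda))$, and it is a Lipschitz function of these arguments near
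 $(t^*,0)$.
\item[(iii)] For $\theta\in[-1,1]^s$, the equation
 $\nu=\Theta\gamma(t,\lambda_\E,\lambda_\I,\nu)$ has a unique solution $\nu$.
 For every $\nu'\in\R^s$ it satisfies
 \[
  \|\nu-\nu'\|\le C\,\|\nu'-\Theta\gamma(t,\lambda_\E,\lambda_\I,\nu')\| .
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=(t,(z_i)_{i\notin\alpha})$. Substitute $y_i=\sigma_i^*z_i$ for
$i\notin\alpha$ and regard $G=(c_\E,c_\A,c_\Z-z)$ as a smooth function of
$(w,y_\alpha,z_\alpha)$. By Theorem~\ref{th:hks}, $\partial_wG$ has full row
rank at the reference point.

(i) Complete $\partial_wG$ to a nonsingular matrix by a block $\Xi$ of $n_0$
rows, and put $\xi=\Xi w$. By the implicit function theorem, the system
$G=(0,r,0)$, $\Xi w=\xi$ has a locally unique solution $w$, which is a $C^2$
function of $(\xi,y_\alpha,z_\alpha,r)$. Setting $y_\alpha=|z_\alpha|$ and
restricting to $r\ge0$ gives a Lipschitz inverse of $\Phi$.

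(ii) We have $\lambda_j=0$ for $j\in\I\setminus\A$. The definition of $p$ and
the equations $\sigma_i^*\gamma_i-\nu_i=0$ for $i\notin\alpha$ read
\[
 (\partial_wG)^T(\lambda_\E,-\lambda_\A,\nu)=(p-\nabla f(t),\,0).
\]
The matrix has full column rank and is Lipschitz in $t$.

(iii) The equation is linear in $\nu$, with the unit triangular matrix
$I-\Theta(\partial_2c_\Z)^T$. The inverse is bounded uniformly in $\theta$ and
$t$.
\end{proof}

We will use (iii) to construct C-pairs. Suppose that $t$ and $\lambda_\I$
satisfy the first three conditions for a pair. Then $(t,\lambda)$ is a C-pair if
and only if
\begin{equation}\label{eq:theta}
 \nu=\Theta\gamma(t,\lambda)\quad\text{for some }\theta\in[-1,1]^s
 \text{ with }\theta_i=\sigma_i(t)\text{ for }i\notin\alpha(t).
\end{equation}

%======================================================================
\section{Tilt Stability}\label{sec:tilt}
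%======================================================================

In this section $t^*$ is a kink stationary point at which LIKQ holds. We write
$\lambda^*$ for its multiplier, $\gamma^*=\gamma(t^*,\lambda^*)$, and
$\A_+=\{j\in\A:\lambda_j^*>0\}$. By Lemma~\ref{le:local}(ii), a pair is near
$(t^*,\lambda^*)$ exactly if $(t,p(t,\lambda))$ is near $(t^*,0)$.

\subsection{Tilt Stability of the Abs-Normal NLP}

\begin{definition}[Types of Kinks, Critical Signatures]
A kink $i\in\alpha$ is \emph{strict} if $\gamma_i^*>|\nu_i^*|$,
\emph{one-sided} if $\gamma_i^*=|\nu_i^*|>0$, and \emph{flat} if
$\gamma_i^*=\nu_i^*=0$. The set $\Sig$ of \emph{critical signatures} consists of
all $\sigma$ with
\[
 \sigma_i=\sigma_i^*\ \ (i\notin\alpha),\quad
 \sigma_i=0\ \ (i\text{ strict}),\quad
 \sigma_i=\sign\nu_i^*\ \ (i\text{ one-sided}),\quad
 \sigma_i=\pm1\ \ (i\text{ flat}).
\]
\end{definition}

With $k$ flat kinks there are $2^k$ critical signatures. For $\sigma\in\Sig$
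consider the equations
\begin{equation}\label{eq:branch}
 c_\E(t,y)=0,\quad c_{\A_+}(t,y)=0,\quad c_\Z(t,y)-\Sigma y=0,\quad
 y_i=0\ \ (i\text{ strict}).
\end{equation}
By Theorem~\ref{th:hks} their Jacobian has full row rank near $(t^*,|z^*|)$. Its
nullspace $V_\sigma(t,y)$ therefore depends continuously on $(t,y)$, and we put
$V_\sigma=V_\sigma(t^*,|z^*|)$. A vector $h=(h_t,h_y)\in V_\sigma$ satisfies
$h_y=\Sigma c_\Z'h$, so $h_t=0$ implies $h=0$ by triangularity. Let
\[
 H(t,\lambda)=\nabla^2_{(t,y)}\ell(t,|z(t)|,\lambda),\qquad
 H^*=H(t^*,\lambda^*).
\]

\begin{definition}[Second Order Condition and Convex Kink Condition]\leavevmode
\begin{enumerate}
\item[(SO)] $H^*$ is positive definite on $V_\sigma$ for every $\sigma\in\Sig$.
\item[(CK)] Every C-pair $(t,\lambda)$ near $(t^*,\lambda^*)$ satisfies
 $\gamma_i(t,\lambda)\ge0$ for all $i\in\alpha(t)$.
\end{enumerate}
\end{definition}

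If all active kinks are strict and $\A_+=\A$, then (SO) is the reduced Hessian
condition of \cite[Section~5.2]{HKS1}. Condition (CK) says that nearby C-pairs
are S-pairs. It restricts only the flat kinks, since $\gamma_i^*>0$ at all other
active kinks.

The next lemma introduces a variant of Kojima's coordinates \cite{Koj80} for KKT
points. Its proof relies on the triangular structure of the abs-normal form.

\begin{lemma}\label{le:inject}
There is a continuous injective map $\Omega$ from the set of relaxed pairs near
$(t^*,\lambda^*)$ into $\R^n$.
\end{lemma}

\begin{proof}
Fix $\kappa>0$. For $i\in\alpha$ let $\omega_i$ be the sum of $\kappa z_i(t)$
and the projection of $\nu_i$ onto $[-\gamma_i^+,\gamma_i^+]$. The map
\[
 \Omega(t,\lambda)=\bigl(\xi(t),\ \lambda_\E,\ c_\A(t,|z(t)|)-\lambda_\A,\
   (\omega_i)_{i\in\alpha}\bigr)\in\R^n
\]
is continuous. For a relaxed pair we have $\omega_i=\nu_i$ if $z_i=0$, and
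$\omega_i=\sign(z_i)(\kappa|z_i|+\gamma_i^+)$ otherwise. In both cases
\begin{equation}\label{eq:recover}
 \kappa z_i=\sign(\omega_i)\,(|\omega_i|-\gamma_i^+)^+,\qquad
 \nu_i=\sign(\omega_i)\min(|\omega_i|,\gamma_i).
\end{equation}

Take two relaxed pairs with the same image, and denote differences by $\Delta$.
They share $\xi$ and $\lambda_\E$, and by complementarity also $c_\A$ and
$\lambda_\I$. From \eqref{eq:recover}, and from $\nu_i=\sigma_i^*\gamma_i$ for
$i\notin\alpha$, we get
\[
 |\Delta\nu_i|\le|\Delta\gamma_i|\quad\text{for all }i,\qquad
 \kappa|\Delta z_i|\le|\Delta\gamma_i|\quad\text{for }i\in\alpha .
\]
Triangularity gives
$|\Delta\gamma_i|\le C\|\Delta t\|+C\sum_{j>i}|\Delta\nu_j|$. Downward induction
on $i$ yields $\|\Delta\gamma\|\le C\|\Delta t\|$. By Lemma~\ref{le:local}(i),
\[
 \|\Delta t\|\le C\|\Delta z_\alpha\|\le\frac{C'}{\kappa}\|\Delta t\|,
\]
where $C'$ does not depend on $\kappa$. For $\kappa>C'$ this forces
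$\Delta t=0$, and then $\Delta\nu=0$.
\end{proof}

\begin{theorem}[Characterization of Tilt Stability]\label{th:char}
Let $t^*$ be kink stationary for \eqref{nlp}, and let LIKQ hold at $t^*$. The
following statements are equivalent.
\begin{enumerate}
\item[(a)] The point $t^*$ is tilt stable.
\item[(b)] The point $t^*$ is a local minimizer, and there is $L>0$ such that
 any two S-pairs near $(t^*,\lambda^*)$ satisfy
 $\|t-t'\|\le L\|p(t,\lambda)-p(t',\lambda')\|$.
\item[(c)] Conditions \textup{(SO)} and \textup{(CK)} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(c).}
For small $p$, the point $M(p)$ is a local minimizer of the tilted problem. By
Theorem~\ref{th:hks} it belongs to an S-pair $(M(p),\lambda(p))$ with tilt $p$.
This pair depends injectively on $p$, and continuously by
Lemma~\ref{le:local}(ii). Thus $p\mapsto\Omega(M(p),\lambda(p))$ is a continuous
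injective map from an open neighborhood of $0\in\R^n$ into $\R^n$. By invariance
of domain, its image is a neighborhood of $\Omega(t^*,\lambda^*)$. Since
$\Omega$ is continuous and injective on relaxed pairs, we conclude:
\begin{equation}\label{eq:all}
 \text{every relaxed pair near $(t^*,\lambda^*)$ is an S-pair and satisfies }
 t=M(p(t,\lambda)).
\end{equation}

Suppose that (CK) fails. Take a violating C-pair $(t,\lambda)$ close to
$(t^*,\lambda^*)$, and let $i$ be the largest index in $\alpha(t)$ with
$\gamma_i<0$. This kink is flat. Choose $\theta$ as in \eqref{eq:theta}, replace
$\theta_j$ by $0$ for all flat $j\in\alpha(t)$ with $j\le i$, and let
$\tilde\nu$ be the solution in Lemma~\ref{le:local}(iii) for the new $\theta$.
Then
\[
 \|\tilde\nu-\nu\|\le C\sum_{j\text{ flat}}|\nu_j|,
\]
which is small because $\nu_j^*=0$ for flat $j$. So the new pair is also close
to $(t^*,\lambda^*)$. By triangularity, $\tilde\nu_j=\nu_j$ for $j>i$ and
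$\tilde\gamma_j=\gamma_j$ for $j\ge i$. Now let $j\in\alpha(t)$. If $j>i$ or $j$
is not flat, then $\tilde\gamma_j\ge0$ and $|\tilde\nu_j|\le\tilde\gamma_j$.
Otherwise $\tilde\nu_j=0$. Hence the new pair is relaxed. As
$\tilde\gamma_i<0$, it is not an S-pair, which contradicts \eqref{eq:all}.

For (SO) we first derive uniform quadratic growth by a standard conjugacy
argument, cf.\ \cite{DL13}. Let $L>0$ be a Lipschitz constant of $M$. The convex
function $\psi(p)=\max\{p^Tt-f(t):t\in\F,\ \|t-t^*\|\le\delta\}$ has gradient
$M(p)$ near $0$. For $t\in\F$ near $t^*$ and small $p$ and $e$, this gives
\[
 f(t)\ge(p+e)^Tt-\psi(p+e)\ge p^Tt-\psi(p)+e^T(t-M(p))-\tfrac L2\|e\|^2 .
\]
With $e=(t-M(p))/L$ we obtain
\begin{equation}\label{eq:growth}
 f(t)-p^Tt\ge f(M(p))-p^TM(p)+\tfrac1{2L}\|t-M(p)\|^2 .
\end{equation}

Fix $\sigma\in\Sig$. By Lemma~\ref{le:local}(i) there are feasible points
$t^m\to t^*$ with $\sigma(t^m)=\sigma$ and $\A(t^m)=\A_+$. Put
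$\theta_i=\nu_i^*/\gamma_i^*$ for strict $i$, and $\theta_i=\sigma_i$ otherwise.
Then $\nu^*=\Theta\gamma^*$. Lemma~\ref{le:local}(iii) provides C-pairs
$(t^m,\lambda^m)$ with
$\lambda^m=(\lambda_\E^*,\lambda_\I^*,\nu^m)\to\lambda^*$. For large $m$ they
are S-pairs, since only strict kinks are active at $t^m$. By \eqref{eq:all},
$t^m=M(p^m)$ with $p^m=p(t^m,\lambda^m)$.

Every solution of \eqref{eq:branch} near $(t^m,|z(t^m)|)$ has the form
$(t,|z(t)|)$ with $t\in\F$. So by \eqref{eq:growth}, the point $(t^m,|z(t^m)|)$
is a local minimizer of the smooth problem
\[
 \min\ f(t)-(p^m)^Tt-\tfrac1{2L}\|t-t^m\|^2\quad\text{s.t.}\quad
 \eqref{eq:branch}.
\]
Its multipliers are given by $\lambda^m$, together with
$-\gamma_i(t^m,\lambda^m)$ for the equations $y_i=0$. The classical second order
necessary condition gives $h^TH(t^m,\lambda^m)h\ge\|h_t\|^2/L$ on
$V_\sigma(t^m,|z(t^m)|)$. Letting $m\to\infty$ proves (SO).

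\medskip
\emph{(c)$\Rightarrow$(b).}
Let $(t,\lambda)$ be an S-pair near $(t^*,\lambda^*)$ with tilt $p$, and let
$t'\in\F$ be near $t^*$. Write $z=z(t)$, $z'=z(t')$ and $h=(t'-t,|z'|-|z|)$, so
that $\|h\|\le C\|t'-t\|$. We expand $\ell(\cdot,\cdot,\lambda)$ and use
$\gamma^T|z|=\nu^Tz$. This gives
\begin{equation}\label{eq:expand}
 f(t')-f(t)-p^T(t'-t)=\lambda_\I^Tc_\I(t',|z'|)
 +\sum_i\bigl(\gamma_i|z_i'|-\nu_iz_i'\bigr)+\tfrac12h^T\tilde Hh,
\end{equation}
where $\tilde H$ is the Hessian of $\ell(\cdot,\cdot,\lambda)$ at an
intermediate point.

\emph{Step 1: $t^*$ is a local minimizer.}
Otherwise there are feasible points $t^m\to t^*$ with $f(t^m)<f(t^*)$. Apply
\eqref{eq:expand} at $(t^*,\lambda^*)$ with $t'=t^m$, and assume without loss
that $h^m/\|h^m\|\to h$. Put $\zeta=c_\Z'h$. Then $c_\E'h=0$, and $(h_y)_i$
equals $|\zeta_i|$ for $i\in\alpha$ and $\sigma_i^*\zeta_i$ for $i\notin\alpha$.
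All terms on the right of \eqref{eq:expand} except the last are nonnegative, so
they are $O(\|h^m\|^2)$. It follows that $c_{\A_+}'h=0$ and
$\gamma_i^*|\zeta_i|=\nu_i^*\zeta_i$ for $i\in\alpha$. Hence $h\in V_\sigma$ for
some $\sigma\in\Sig$. But \eqref{eq:expand} also gives $h^TH^*h\le0$, which
contradicts (SO).

\emph{Step 2: there is $\rho>0$ such that any two S-pairs near
$(t^*,\lambda^*)$ satisfy}
\begin{equation}\label{eq:hypo}
 \Delta p^T\Delta t\ge-\rho\|\Delta t\|^2 .
\end{equation}
Let $(t,\lambda)$ be such a pair, with $\theta$ as in \eqref{eq:theta}, and let
$i\in\alpha$. Set the coordinate $z_i$ of $\Phi(t)$ to zero and keep all others.
This gives $\hat t\in\F$ with $\|\hat t-t\|\le C|z_i|$. With the same $\theta$,
$\lambda_\E$ and $\lambda_\I$, Lemma~\ref{le:local}(iii) yields a C-pair
$(\hat t,\hat\lambda)$ with $\|\hat\lambda-\lambda\|\le C|z_i|$. By (CK) we have
$\gamma_i(\hat t,\hat\lambda)\ge0$, and therefore
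\[
 \gamma_i(t,\lambda)\ge-C|z_i| .
\]
The $i$th summand in \eqref{eq:expand} is nonnegative unless $z_iz_i'<0$. In
that case $i\in\alpha$, and the summand equals
\[
 2\gamma_i|z_i'|\ge-2C|z_i||z_i'|\ge-C|z_i'-z_i|^2 .
\]
Thus $f(t')\ge f(t)+p^T(t'-t)-\frac\rho2\|t'-t\|^2$ for some $\rho>0$. Adding
this inequality to the one with the two pairs exchanged gives \eqref{eq:hypo}.

\emph{Step 3: nearby S-pairs are joined by Lipschitz curves of S-pairs.}
As in \cite{PR96}, we use the Minty parameter $q=p+2\rho(t-t^*)$. By
\eqref{eq:hypo}, $\Delta q^T\Delta t\ge\rho\|\Delta t\|^2$. Together with
Lemma~\ref{le:local}(ii), this shows that an S-pair near $(t^*,\lambda^*)$ is a
Lipschitz function of its parameter $q$.

Every small $q$ occurs. To see this, minimize $f(t)-q^Tt+\rho\|t-t^*\|^2$ over
the feasible points in a small closed ball around $t^*$. By Step~1 the
minimizers tend to $t^*$ as $q\to0$. By Theorem~\ref{th:hks} they belong to
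S-pairs with parameter $q$. So the segment between the parameters of two S-pairs
close to $(t^*,\lambda^*)$ defines a Lipschitz curve of S-pairs on $[0,1]$. This
curve joins the two pairs, stays close to $(t^*,\lambda^*)$, and has
$\dot q=\Delta q$.

\emph{Step 4: strong monotonicity.}
At almost every point of $(0,1)$, the functions $t$, $z$, $y=|z|$ and $\lambda$
are differentiable along the curve. Fix such a point and put
$h=(\dot t,\dot y)$. Differentiating $(p,\gamma)=\nabla_{(t,y)}\ell$ and
multiplying by $h$ gives
\[
 \dot p^T\dot t+\dot\gamma^T\dot y
 =h^TH(t,\lambda)h+\dot\lambda_\E^T\dot c_\E-\dot\lambda_\I^T\dot c_\I
  +\dot\nu^T\dot z .
\]
Here $\dot c_\E=0$. For $j\in\I$, one of the nonnegative functions $\lambda_j$
and $c_j$ vanishes at the point, so $\dot\lambda_j\dot c_j=0$. If $z_i=0$, then
$\dot y_i=\dot z_i=0$, because $|z_i|$ is differentiable. If $z_i\ne0$, then
$\dot y_i=\sigma_i(t)\dot z_i$ and $\dot\nu_i=\sigma_i(t)\dot\gamma_i$. Hence
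$\dot\gamma^T\dot y=\dot\nu^T\dot z$, and
\[
 \dot p^T\dot t=h^TH(t,\lambda)h .
\]
An S-pair near $(t^*,\lambda^*)$ has $c_{\A_+}=0$, $z_i=0$ for strict $i$, and
$\nu_i^*z_i\ge0$ for one-sided $i$. Therefore $h\in V_\sigma(t,y)$ for some
$\sigma\in\Sig$. By (SO) and continuity, $\dot p^T\dot t\ge c\|\dot t\|^2$ with
a fixed $c>0$. Equivalently, $\Delta q^T\dot t\ge(c+2\rho)\|\dot t\|^2$.
Integration and Jensen's inequality give
$\Delta q^T\Delta t\ge(c+2\rho)\|\Delta t\|^2$, that is,
$\Delta p^T\Delta t\ge c\|\Delta t\|^2$. This proves (b) with $L=1/c$.

\medskip
\emph{(b)$\Rightarrow$(a).}
Choose $\delta$ so small that, within distance $2\delta$ of $t^*$, LIKQ holds,
$t^*$ minimizes $f$ on $\F$, and the estimate in (b) applies to all S-pairs with
small tilt. Each element of $M(0)$ is then a local minimizer. It is therefore
kink stationary, and it equals $t^*$ by (b). By compactness, $M(p)$ is nonempty
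and lies in the open $\delta$-ball for small $p$. Its elements are kink
stationary for the tilt $p$. By (b), $M$ is single-valued and Lipschitz.
\end{proof}

\begin{remark}
The slack reformulation in \cite{HKS1} replaces $c_j\ge0$ by $c_j-|w_j|=0$. It
preserves LIKQ. However, an inequality $j\in\A\setminus\A_+$ becomes a flat kink
whose $\gamma$ is, up to sign, a free equality multiplier. Then (CK) fails, so
the reformulated problem is never tilt stable if $\A_+\ne\A$.
\end{remark}

\subsection{Relations of Abs-Normal NLP and MPCC}

We now apply the theorem to a general MPCC with $C^2$ data,
\begin{equation}\label{eq:genmpcc}
 \min_x\ f(x)\quad\text{s.t.}\quad g_\E(x)=0,\quad g_\I(x)\ge0,\quad
 0\le a(x)\perp b(x)\ge0 .
\end{equation}
The outcome is close to the characterization of strong stability in
\cite{JSS12}, and we include it only for comparison.

\begin{corollary}[Tilt Stability of MPCCs]\label{co:mpcc}
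Let MPCC-LICQ hold at a feasible point $x^*$ of \eqref{eq:genmpcc}. Then $x^*$
is tilt stable if and only if the following three conditions hold.
\begin{enumerate}
\item[(i)] The point $x^*$ is S-stationary.
\item[(ii)] At no index with $a_i(x^*)=b_i(x^*)=0$ do both multipliers vanish.
\item[(iii)] The Hessian of the MPCC-Lagrangian is positive definite on the
 nullspace of the active gradients. Here the inequalities $g_j$ and the biactive
 functions $a_i,b_i$ with zero multiplier are left out.
\end{enumerate}
Given rational values and first and second derivatives at $x^*$, these
conditions can be tested in polynomial time.
\end{corollary}

\begin{proof}
Following \cite{HKS0}, write the complementarity as $z=a(x)-b(x)$ and
$a(x)+b(x)-|z|=0$. This is an abs-normal NLP with the same variables $x$ and the
same feasible set. A biactive index contributes the rows $a_i'\pm b_i'$ to LIKQ.
Any other index contributes twice the gradient of its vanishing function. So
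LIKQ holds. The multipliers of $a$ and $b$ are $\gamma-\nu$ and $\gamma+\nu$.
Hence (i) is kink stationarity, which is necessary by Theorem~\ref{th:hks}, and
(ii) says that no kink is flat.

Here $-\gamma_i$ is the multiplier of the equation $a_i+b_i-|z_i|=0$. If $i$ is
flat, a small increase of this multiplier alone gives a C-pair with
$\gamma_i<0$. Thus (CK) is equivalent to (ii). Under (ii) there is only one
critical signature $\sigma$. After elimination of $y$, the equations
\eqref{eq:branch} for index $i$ become $a_i=b_i=0$ if $\sigma_i=0$, $b_i=0$ if
$\sigma_i=1$, and $a_i=0$ if $\sigma_i=-1$. So (SO) is (iii). All three
conditions are decided by Gaussian elimination.
\end{proof}

\begin{corollary}[Exact Range of the Correspondence]\label{co:range}
Let LIKQ hold at $t^*$. The corresponding point of \eqref{mpcc} is tilt stable
if and only if $t^*$ is tilt stable for \eqref{nlp} and has no flat kink.
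\end{corollary}

\begin{proof}
For \eqref{mpcc}, condition (i) is kink stationarity and (ii) excludes flat
kinks. Given these, the substitution $h_y=h_u+h_v$ turns (iii) into (SO), and
(CK) holds trivially. Now apply Theorem~\ref{th:char}.
\end{proof}

%======================================================================
\section{Lower Bounds for Tilt Stability}\label{sec:lower}
%======================================================================

In this section we show that neither (CK) nor (SO) can be replaced by a test
like the one in Corollary~\ref{co:mpcc}. All examples are unconstrained problems
$\min\varphi(x)$. We regard them as instances of \eqref{nlp} with $t=(x,\tau)$,
objective $\tau$, and the single inequality $\tau-\varphi(x)\ge0$, whose
multiplier is $\lambda_\I^*=1$. A small tilt in $\tau$ only rescales the tilt in
$x$. So tilt stability of this NLP is tilt stability of $\varphi$.

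\subsection{One Flat Kink}

We begin with examples in which (SO) holds and everything depends on (CK).

\begin{lemma}\label{le:one}
Let $g\in C^2(\R^n)$ with $g(0)=0$ and $\nabla g(0)=0$, and let
\[
 \varphi_g(x_0,x)=x_0^2+\|x\|^2+g(x)\,|x_0| .
\]
The origin is a local minimizer with quadratic growth. It is tilt stable if and
only if $g\ge0$ near $0$.
\end{lemma}

\begin{proof}
The last term of $\varphi_g$ is of third order, which gives quadratic growth.
With the switching variable $z=x_0$, LIKQ holds and $\gamma=\lambda_\I g(x)$. So
the kink is flat. On $V_\sigma$ we have $h_\tau=0$, $h_y=\sigma h_{x_0}$ and
$h^TH^*h=2h_{x_0}^2+2\|h_x\|^2$. Hence (SO) holds. If $g\ge0$ near $0$, then
(CK) holds. Conversely, $t=(0,x,\|x\|^2)$ with $\lambda_\I=1$ and $\nu=0$ is a
C-pair for every $x$, so (CK) implies $g\ge0$ near $0$. Theorem~\ref{th:char}
gives the claim.
\end{proof}

\begin{theorem}[No Pointwise Characterization]\label{th:jet}
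There are two abs-normal NLPs with $C^\infty$ data and one switching variable
that have a common local minimizer with the following properties. LIKQ and
\textup{(SO)} hold, all derivatives of the two sets of data agree there, and the
point is tilt stable for exactly one of the two problems.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:one} with $n=1$ and $g(x)=\pm e^{-1/x^2}$, $g(0)=0$.
\end{proof}

For polynomial data we can determine the complexity of the test exactly. The
class $\forall\R$ consists of the problems that reduce in polynomial time to
deciding a universal first order sentence over the reals. It contains co-NP, and
$\exists\R$ is the class of the complementary problems. We use the following
fact \cite[Lemma~3.9]{Sch13}: deciding whether finitely many integer polynomials
of degree at most two have a common zero in the unit ball is
$\exists\R$-complete.

\begin{theorem}[$\forall\R$-Completeness]\label{th:allR}
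Consider instances of \eqref{nlp} whose data are rational polynomials of degree
at most two, given with a rational feasible point $(t^*,z^*)$ at which LIKQ
holds. Deciding whether $t^*$ is tilt stable is $\forall\R$-complete. It remains
so for unconstrained problems with a single active kink, at a local minimizer
with quadratic growth.
\end{theorem}

\begin{proof}
\emph{Hardness.} Take polynomials of degree at most two in $x_1,\dots,x_{n-2}$.
Homogenize them to quadratic forms with the variable $x_n$, and add the form
$x_1^2+\dots+x_{n-1}^2-x_n^2$. The resulting forms $q_1,\dots,q_m$ have a common
zero $x\ne0$ if and only if the given polynomials have a common zero in the unit
ball. Put
\[
 g(x)=\sum_{j=1}^m q_j(x)^2-\|x\|^6 .
\]
If the forms have a common zero $x\ne0$, then $g$ is negative on the open ray
through $x$. Otherwise $\sum_jq_j(x)^2\ge c\|x\|^4$ for some $c>0$, and $g\ge0$
near $0$. By Lemma~\ref{le:one}, the origin is tilt stable for $\varphi_g$
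exactly if the given system has no solution in the unit ball.

Near the origin, $\varphi_g$ has the following representation with quadratic
data, where $\eta_j$ stands for $|z_j|-1$:
\begin{gather*}
 z_j=1+q_j(x)\ \ (j\le m),\qquad z_{m+1}=1+\|x\|^2,\qquad
 z_{m+2}=1+\eta_{m+1}^2,\\
 z_{m+3}=1+\sum_{j\le m}\eta_j^2-\eta_{m+1}\eta_{m+2},\qquad z_{m+4}=x_0,\qquad
 \varphi_g=x_0^2+\|x\|^2+\eta_{m+3}|z_{m+4}| .
\end{gather*}
Only $z_{m+4}$ is active at the origin, and LIKQ holds there.

\emph{Membership.} For $\delta>0$ let $\Psi(\delta)$ be the conjunction of two
statements:
\begin{itemize}
\item $f(t)\ge f(t^*)$ for all $t\in\F$ with $\|t-t^*\|\le\delta$;
\item $\delta\|t-t'\|\le\|p-p'\|$ for all S-pairs $(t,\lambda)$,
 $(t',\lambda')$ with tilts $p,p'$ such that $\|t-t^*\|$, $\|t'-t^*\|$, $\|p\|$
 and $\|p'\|$ are at most $\delta$.
\end{itemize}
Since $y_i=|z_i|$ means $y_i\ge0$ and $y_i^2=z_i^2$, this is a universal formula
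of polynomial length. If it holds for some $\delta$, then it holds for all
smaller ones. By Theorem~\ref{th:char}(b) and Lemma~\ref{le:local}(ii), $t^*$ is
tilt stable if and only if $\Psi(\delta)$ holds for some $\delta>0$.

The quantifier on $\delta$ is removed in the usual way, cf.\ \cite{BC09}. By
quantifier elimination \cite[Theorem~14.16]{BPR06}, the set
$\{\delta>0:\Psi(\delta)\}$ is described by univariate integer polynomials whose
degrees and coefficient lengths are at most exponential in a polynomial of the
input length. By Cauchy's root bound, this set is either empty or contains
$2^{-2^N}$, where $N$ is a fixed polynomial in the input length. That number is
defined by the equations $\delta_0=1/2$ and $\delta_{j+1}=\delta_j^2$ for $j<N$,
whose variables can be quantified universally.
\end{proof}

\begin{corollary}[No Efficient Reformulation]\label{co:noreform}
Suppose that a polynomial time algorithm maps each instance of
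Theorem~\ref{th:allR} to an MPCC with rational polynomial data of bounded
degree, together with a rational feasible point at which MPCC-LICQ holds.
Suppose also that this point is tilt stable exactly if $t^*$ is. Then
$\mathrm P=\forall\R$, and in particular $\mathrm P=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:allR} with Corollary~\ref{co:mpcc}.
\end{proof}

\subsection{Many Flat Kinks}

The preceding examples depend on terms of high order. We now turn to piecewise
quadratic examples, in which (CK) holds and everything depends on (SO). The
switching variables are the unknowns of $\varphi$ themselves, so LIKQ holds
everywhere.

We use the hardness of set splitting, which is due to Guruswami \cite{Gur04}.
The following form with bounded occurrences can be found in \cite{CNN11,SZ22}.
There are constants $B\in\mathbb N$ and $\varepsilon>0$ such that, for matrices
$A\in\{0,1\}^{m\times n}$ with four ones per row and at most $B$ ones per
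column, it is NP-hard to distinguish two cases:
\begin{enumerate}
\item[(Y)] $A\sigma=0$ for some $\sigma\in\{\pm1\}^n$;
\item[(N)] for every $\sigma\in\{\pm1\}^n$, at least $\varepsilon m$ entries of
 $A\sigma$ are nonzero.
\end{enumerate}
We delete zero columns, so that $n\le4m$. With $\beta=1/\lceil\sqrt n\,\rceil$
we define
\[
 \varphi_A(x_0,x)=\|Ax\|^2+\sum_{i=1}^n\bigl(|x_i|+\beta|x_0|\bigr)^2 .
\]

\begin{theorem}[Hardness with a Constant Gap]\label{th:gap}
There is an absolute constant $C_0$ with the following properties. Each
$\varphi_A$ is convex and satisfies
$\frac14\|(x_0,x)\|^2\le\varphi_A(x_0,x)\le C_0\|(x_0,x)\|^2$. It is NP-hard to
distinguish the following two cases.
\begin{enumerate}
\item[(i)] There are arbitrarily small tilts of $\varphi_A$ with more than one
 minimizer.
\item[(ii)] Every tilt of $\varphi_A$ has a unique minimizer, which is a
 $C_0$-Lipschitz function of the tilt.
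\end{enumerate}
In particular, testing tilt stability of the origin is co-NP-hard for these
functions.
\end{theorem}

\begin{proof}
Squares of nonnegative convex functions are convex, so $\varphi_A$ is convex.
The two bounds follow from $\frac14\le\beta^2n\le1$ and $\|A\|^2\le4B$. On the
orthant with signs $(\sigma_0,\sigma)$, the function $\varphi_A$ equals the
quadratic form
\[
 Q_{\sigma_0,\sigma}(x_0,x)=\|Ax\|^2+\|r\|^2,\qquad
 r=x+\beta\sigma_0x_0\,\sigma .
\]

In case (Y) let $A\sigma=0$. The vector $(1,-\beta\sigma)$ lies in the kernel of
the positive semidefinite form $Q_{1,\sigma}$. So $\nabla\varphi_A$ is constant
along a short segment through any interior point of this orthant. By convexity,
the whole segment consists of minimizers for the tilt given by that gradient.
Scaling toward the origin gives (i).

In case (N), the nonzero entries of $A\sigma$ have modulus at least $2$. Hence
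$\beta^2\|A\sigma\|^2\ge4\varepsilon m\beta^2\ge\varepsilon/4$ for every
$\sigma$. For all $(x_0,x)\in\R^{n+1}$ we obtain
\[
 \tfrac12\sqrt\varepsilon\,|x_0|\le\|Ar-Ax\|\le2\sqrt B\,\|r\|+\|Ax\|,\qquad
 \|x\|\le\|r\|+|x_0| .
\]
Thus $Q_{\sigma_0,\sigma}\ge c\|\cdot\|^2$, where $c>0$ depends only on $B$ and
$\varepsilon$. On any line, $\varphi_A-c\|\cdot\|^2$ consists of finitely many
convex quadratic pieces. The jumps of its derivative are those of the convex
function $\varphi_A$, so they are nonnegative. Therefore
$\varphi_A-c\|\cdot\|^2$ is convex. This gives (ii) with Lipschitz constant
$1/(2c)$.
\end{proof}

Our next bound needs no complexity assumption. A reduced Hessian condition is a
strict linear matrix inequality in the second derivatives of the data. One might
hope to compress the $2^k$ conditions in (SO) by adding auxiliary multipliers,
for instance for the equations $u_iv_i=0$. To rule this out, consider the
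functions
\[
 \varphi_{Q,\rho}(x)=x^TQx+\rho\sum_{i=2}^k\bigl(|x_i|+|x_1|\bigr)^2,\qquad
 x\in\R^k,
\]
with $Q$ symmetric and $\rho>0$. Let $T_k$ be the set of all $(Q,\rho)$ for
which the origin is tilt stable.

We use the theorem of Lee, Raghavendra and Steurer \cite{LRS15} on the cut
polytope. It states that if $\conv\{\sigma\sigma^T:\sigma\in\{\pm1\}^k\}$ is a
linear image of an affine section of the cone of positive semidefinite
$N\times N$ matrices, then $N\ge2^{\Omega(k^{2/13})}$.

\begin{theorem}[Size of Second Order Conditions]\label{th:lmi}
Let $\LL$ be an affine map into the symmetric $N\times N$ matrices such that
\[
 T_k=\{(Q,\rho):\ \LL(Q,\rho,w)\succ0\ \text{for some }w\},
\]
where $w$ is a vector of any dimension. Then $N\ge2^{\Omega(k^{2/13})}$. Such a
map exists with $N=k2^k+1$.
\end{theorem}

\begin{proof}
The origin is kink stationary, and all $k$ kinks are flat. The vector $\gamma$
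is $\lambda_\I\rho$ times the gradient of $\sum_{i\ge2}(y_i+y_1)^2$ at $y=|x|$.
It is nonnegative, so (CK) holds. Define $C_\sigma$ by
$x^TC_\sigma x=\sum_{i\ge2}(\sigma_ix_i+\sigma_1x_1)^2$. By
Theorem~\ref{th:char},
\[
 T_k=\{(Q,\rho):\ \rho>0,\ Q+\rho C_\sigma\succ0\text{ for all }
 \sigma\in\{\pm1\}^k\}.
\]
This is a block diagonal inequality of size $k2^k+1$.

The matrix $C_\sigma$ is positive semidefinite, and its kernel is spanned by
$(-\sigma_1,\sigma_2,\dots,\sigma_k)$. By Finsler's lemma,
$Q+\rho C_\sigma\succ0$ holds for large $\rho$ if and only if $Q$ is positive on
this kernel. So the projection of $T_k$ to the matrices $Q$ is
\[
 P=\{Q:\ \sigma^TQ\sigma>0\text{ for all }\sigma\in\{\pm1\}^k\}.
\]
Since $I\in P$, the closure of $P$ is the dual of the cone generated by the
matrices $\sigma\sigma^T$. Hence a symmetric matrix $X$ lies in the latter cone
if and only if $\langle X,Q\rangle\ge0$ for all $Q\in P$.

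Now absorb $\rho$ into $w$ and write $\LL=L_0+\LL_1(Q)+\LL_2(w)$ with linear
maps $\LL_1,\LL_2$. The inequality $\LL\succeq0$ has strict solutions, and they
are dense in its solution set. So $X$ lies in the cone if and only if
$\inf\{\langle X,Q\rangle:\LL(Q,w)\succeq0\}\ge0$. By semidefinite duality under
Slater's condition, this holds if and only if there is $Y\succeq0$ with
\[
 \LL_1^*(Y)=X,\qquad \LL_2^*(Y)=0,\qquad \langle L_0,Y\rangle\le0 .
\]
Add the equation $X_{11}=1$, and one diagonal entry as a slack for the last
inequality. This represents $\conv\{\sigma\sigma^T\}$ with positive semidefinite
matrices of size $N+1$. The claim follows from \cite{LRS15}.
\end{proof}

%======================================================================
\section{Lower Bounds for Clarke Stationarity}\label{sec:clarke}
%======================================================================

In this section we separate the two classes at first order. Under MPCC-LICQ the
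multipliers are unique, so C-stationarity is decided by a linear solve and a
sign test. We compare it with the condition $0\in\partial\varphi(x^*)$, where
$\partial$ is Clarke's generalized gradient. It suffices to consider
\emph{abs-linear} functions
\[
 \varphi(x)=a^Tx+b^T|z|,\qquad z=c+Zx+L|z|,
\]
with $L$ strictly lower triangular. We say that the \emph{switching depth} is
one if $L=0$, and two if $L\ne0$ and $L^2=0$.

Let LIKQ hold at $x^*$. By Lemma~\ref{le:local}(i), every $\sigma\in\{\pm1\}^s$
that agrees with $\sigma(x^*)$ outside $\alpha(x^*)$ is the signature on an open
set with $x^*$ in its closure. The union of these sets is dense near $x^*$.
Hence
\begin{equation}\label{eq:clarke}
 \partial\varphi(x^*)=\conv\bigl\{a+Z^T(I-\Sigma L^T)^{-1}\Sigma b\bigr\},
\end{equation}
where $\sigma$ ranges over these signatures.

Let $\mathcal G=(V,E)$ be a graph with signed incidence matrix $(d_{ie})$. Its
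\emph{cut polytope} is the convex hull of the vectors $\chi(\sigma)\in\{0,1\}^E$
for $\sigma\in\{\pm1\}^V$, where $\chi_{ij}(\sigma)=1$ exactly if
$\sigma_i\ne\sigma_j$. For $X\in\R^E$ define
\begin{gather*}
 z_e^\pm=x_e^\pm\quad(e\in E),\qquad
 z_i=x_i+\tfrac12\sum_{e\ni i}\bigl(|z_e^+|+d_{ie}|z_e^-|\bigr)\quad(i\in V),\\
 \varphi_X(x)=\sum_{i\in V}|z_i|
   -\sum_{e\in E}\bigl((1-X_e)x_e^++X_ex_e^-\bigr).
\end{gather*}
Here $x_e^+$ and $x_e^-$ are independent real variables. The switching depth is
two. Since $Z=I$, LIKQ holds everywhere.

\begin{lemma}\label{le:cut}
We have $0\in\partial\varphi_X(0)$ if and only if $X$ lies in the cut polytope
of $\mathcal G$.
\end{lemma}

\begin{proof}
The branch gradients $g$ of $\sum_{i\in V}|z_i|$ have the components
\[
 g_i=\sigma_i,\qquad g_e^\pm=\tfrac12\sigma_e^\pm(\sigma_i\pm\sigma_j)\quad
 (e=ij,\ d_{ie}=1),
\]
with arbitrary signs $\sigma_i$ and $\sigma_e^\pm$. By \eqref{eq:clarke},
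$0\in\partial\varphi_X(0)$ means that some convex combination of these vectors
has $g_i=0$, $g_e^+=1-X_e$ and $g_e^-=X_e$. Every branch satisfies
$g_e^++g_e^-\le1$, with equality only if
$(g_e^+,g_e^-)=(1-\chi_e(\sigma),\chi_e(\sigma))$. So only such branches can
occur in the combination, and $X$ lies in the cut polytope.

Conversely, for given vertex signs $\sigma$, the signs $\sigma_e^\pm$ can be
chosen so that equality holds on all edges. Averaging over $\sigma$ and
$-\sigma$ cancels the components $g_i$ and keeps $\chi(\sigma)$.
\end{proof}

Membership in cut polytopes is a classical NP-complete problem, see
\cite{Pit91}. We include a short reduction for completeness. We also use the
theorem of Fiorini et al.\ \cite{FMPTW15} that every linear description of the
cut polytope of $K_n$, auxiliary variables allowed, has $2^{\Omega(n)}$
inequalities.

\begin{theorem}[Clarke Stationarity under LIKQ]\label{th:clarke}
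Consider abs-linear functions with rational data, at a rational point where LIKQ
holds.
\begin{enumerate}
\item[(i)] At switching depth one, Clarke stationarity is C-stationarity of the
 counterpart MPCC, and it can be tested in polynomial time.
\item[(ii)] In general the test is NP-complete. It remains so at switching depth
 two with $Z=I$.
\item[(iii)] For every $n\ge2$ there is a function of switching depth two with
 $s=n^2$ and $Z=I$ that has the following property. Every linear description of
 the set of tilts for which the origin is Clarke stationary has
 $2^{\Omega(\sqrt s)}$ inequalities, even with auxiliary multipliers.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $L=0$, the set \eqref{eq:clarke} consists of the vectors
$a+Z^T\Theta b$ with $\theta$ as in \eqref{eq:theta}. Since $\gamma=b$, it
contains $0$ exactly if the point is C-stationary.

(ii) By \eqref{eq:clarke} and Carath\'eodory's theorem, a polynomial number of
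signatures is a certificate that can be checked by linear programming. So the
problem is in NP.

For hardness we reduce from 3-colorability. Given a graph, let $\mathcal G$ have
a root and the nodes $(v,1),(v,2),(v,3)$ for each vertex $v$. Join the root to
all other nodes, with $X_e=1/3$. Join $(v,l)$ to $(v,l')$ for $l\ne l'$, and
join $(v,l)$ to $(v',l)$ for adjacent $v,v'$, with $X_e=2/3$.

Suppose that $X$ is the mean of a random cut. Call a node \emph{chosen} if the
cut separates it from the root. Each node $(v,l)$ is chosen with probability
$1/3$. The ends of an edge with $X_e=2/3$ are therefore never chosen together.
So exactly one node $(v,l)$ is chosen for each $v$, and these nodes form a
proper coloring. Conversely, the three cyclic shifts of a proper coloring give
three cuts with mean $X$. Lemma~\ref{le:cut} completes the reduction.

(iii) Take $\mathcal G=K_n$ and the function $\sum_{i\in V}|z_i|$. By
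Lemma~\ref{le:cut}, an affine section of the set of tilts in question is
affinely isomorphic to the cut polytope of $K_n$. Now apply \cite{FMPTW15}.
\end{proof}

By contrast, the tilts for which the origin is kink stationary are described by
linear equations and the $2s$ inequalities $\pm\nu_i\le\gamma_i$.

%======================================================================
\section{Conclusions and Outlook}\label{sec:concl}
%======================================================================

Under LIKQ, the correspondence of \cite{HKS1} extends to tilt stability at all
points without flat kinks. Neither strict complementarity nor strict normal
growth is needed for this. A single flat kink ends the correspondence: tilt
stability of the abs-normal NLP is then no longer determined by derivatives at
the point, and testing it is $\forall\R$-complete for quadratic data. With many
flat kinks the second order part of the test is hard by itself. Clarke
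stationarity separates the two classes as well, from switching depth two on.

Two questions remain open. One is whether the lower bound in
Theorem~\ref{th:lmi} can be raised to $2^{\Omega(k)}$. The other is whether
statements (a) and (b) of Theorem~\ref{th:char} have equivalent analogues under
the interior direction kink qualification of \cite{HKS1}. There, minimizers need
not be kink stationary, and the coordinates of Lemma~\ref{le:inject} are not
available.

\end{document}
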